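\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reg}{\operatorname{reg}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\title{The Offset Atlas: Optimal Regret Transforms\\ for Partial Labels and Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Offset Tree of Beygelzimer and Langford reduces learning with partial labels and $k$ actions to binary classification, with policy regret at most $k-1$ times the binary regret. We give a reduction, the Offset Atlas, that replaces $k-1$ by the best possible constant for every action set. When expected rewards are linear in known action features, with arbitrary dependence on the context, its regret ratio comes arbitrarily close to a geometric constant $\kappa\le k-1$ of the features, and no reduction has a ratio below $\kappa$. For features in $\R^d$, the worst-case value of $\kappa$ is $\Theta(\min\{k,\,d\log 2d\})$. For rankings of $n$ items, the ratio falls from $n!-1$ to $(n-1)^2$.

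The method also helps when there is no structure. With learned offsets its ratio is $(2+\delta)\nu+20/\delta$ for any chosen $\delta\in(0,1]$, where $\nu\le k/2$ is the unknown total noise in the rewards. The coefficient $2$ is optimal.
\end{abstract}

\section{Introduction}
We study how to learn a decision rule from logged data that records only the reward of the action taken, when the number of available actions is large.

Consider a site that orders ten articles for each visitor and records one number measuring the visitor's satisfaction. There are $10!$ actions. The Offset Tree \cite{BL} turns this problem into binary classification, but its guarantee multiplies the regret of the classifier by more than three million. Suppose, however, that the expected reward is a sum of contributions from article--position pairs. Then the differences between all rankings are determined by $81$ numbers, though these may depend on the visitor in an arbitrary way. We show that $81$ is exactly the optimal multiplier for this problem, and we determine the optimal multiplier for every such linear structure.

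\subsection*{Problem Definition}
A \emph{partial label problem} is a distribution $D$ over contexts $x\in X$ and reward vectors $\vec r\in[0,1]^k$. A logged example $(x,a,r_a,p(a))$ is produced by drawing $(x,\vec r)\sim D$ and then drawing an action $a$ with known probability $p(a)>0$, which may depend on $x$ but not on $\vec r$. Write $\mu_a(x)=\E[r_a\mid x]$. The regret of a possibly randomized policy $\pi$ is
\[
\reg_\eta(\pi,D)=\E\big[\max_a\mu_a(x)-\mu_{\pi(x)}(x)\big].
\]

The actions have known features $\phi_1,\dots,\phi_k\in\R^d$, not all equal. Two quantities describing $D$ appear in our bounds:
\[
\zeta(D)=\E_x\min_{b\in\R,\ \theta\in\R^d}\ \max_a\big|\mu_a(x)-b-\ip{\theta}{\phi_a}\big|,
\qquad
\nu(D)=\E\sum_{a=1}^k|r_a-\mu_a(x)|.
\]
We call $D$ \emph{linear} if $\zeta(D)=0$. The minimum is taken separately for each $x$, so linearity places no restriction on how rewards vary with the context. Every $D$ is linear for the \emph{standard features}, the unit vectors of $\R^k$, and this case is the setting of \cite{BL}. The \emph{noise} $\nu(D)$ is at most $k/2$, and also at most $2\,\E\sum_a r_a$. The algorithms know neither $\zeta$ nor $\nu$.

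\subsection*{Existing Approaches}
A reduction has \emph{regret ratio} $C$ if its policy regret is at most $C$ times the regret of the classifier on the induced binary problem, for every classifier. Beygelzimer and Langford \cite{BL} prove that the Offset Tree has ratio $k-1$, and they give a lower bound of $k-1$ for the unstructured problem. Their theorem has a distribution-dependent form, but that form equals $k-1$ whenever rewards lie in $\{0,1\}$. They also observe that side information about median rewards would allow better offsets.

Reducing to squared loss regression gives a bound in the square root of the regressor's regret \cite{BL}. Doubly robust estimation \cite{DLL} replaces the fixed offset by a reward model, which has to be supplied separately. Majzoubi et al.\ \cite{CATS} extend tree policies to continuous actions and bound regret against a smoothed benchmark under realizability. London et al.\ \cite{London} boost an off-policy objective under a weak learning condition. We know of no earlier reduction from partial labels to binary classification whose ratio is bounded in terms of the dimension alone, or of the noise alone.

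\subsection*{Results}
Section~\ref{s:defs} defines a constant $\kappa(\phi)\le k-1$. It is the cost of \emph{certifying} the best action by comparisons when the expected rewards are already known. The main result is that \emph{finding} a good action with an unreliable classifier costs no more than this. For every $\epsilon>0$, the Offset Atlas (Sections~\ref{s:round} and~\ref{s:atlas}) guarantees
\[
\reg_\eta(\pi_c,D)\le(\kappa(\phi)+\epsilon)\,\reg_e(c,Q_D)
\]
for all linear $D$ and all classifiers $c$, where $\reg_e(c,Q_D)$ is the regret of $c$ on the induced binary distribution. There is no additive term. For a problem that is not linear, the bound grows by $O((\kappa+1)\zeta(D))$. Section~\ref{s:lower} proves that no reduction has a ratio below $\kappa(\phi)$, for any $\phi$.

Section~\ref{s:dim} shows that $\kappa(\phi)\le 70\,d\log_2(2d)$, however many actions there are and however they are placed. This bound is attained with a number of binary problems polynomial in $d$ and the bit length of integer features. One might expect the right bound to be $O(d)$, since $\kappa$ equals the affine dimension for both standard features and rankings. We show that the logarithm is necessary.

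Section~\ref{s:noise} returns to the setting of \cite{BL}, with no assumption on $D$, and proves
\[
\reg_\eta(\pi_c,D)\le\big((2+\delta)\,\nu(D)+20/\delta\big)\reg_e(c,Q_D)
\]
for any chosen $\delta\in(0,1]$, together with a lower bound matching the coefficient $2$.

These gains concern the regret ratio. Our reductions use more computation than the $O(\log k)$ per example of the Offset Tree.

\subsection*{Related Work}
Rewards that are linear in the action and arbitrary in the context are used by Swaminathan et al.\ \cite{slates} to evaluate rankings, and by Zhu et al.\ \cite{Zhu} for interactive learning with a regression oracle. For fully labeled multiclass problems, error-correcting tournaments \cite{ECT} have a constant regret ratio.

Kane, Lovett and Moran \cite{KLM} and Cohen-Addad et al.\ \cite{CA} study how many sign or comparison queries about an unknown linear function are needed to locate it or to maximize it. Their answers are truthful and their queries have unit cost. Here the answers are arbitrary, and each query has a weight chosen by the reduction. The count of subset sums in Lemma~\ref{l:cover} adapts an argument of \cite{KLM}.

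Several other ingredients are standard. Steering an adversary's responses so that they cancel is the idea of Blackwell approachability \cite{Blackwell,ABH}. We steer with exponential weights over a convex set, analyzed by the volume argument of \cite{Cover,HAK}. Section~\ref{s:dim} uses a maximum determinant basis, also called a barycentric spanner \cite{AK}, and a rounding step in the spirit of Frank and Tardos \cite{FT}. The offsets in Section~\ref{s:noise} are learned by online gradient descent \cite{Zinkevich}. Estimating a conditional mean from threshold classifiers goes back to Probing \cite{LZ}.

\section{Basic Definitions}\label{s:defs}
This section fixes the class of reductions and defines $\kappa$. We write $t_+=\max\{t,0\}$.

\begin{defn}[Reduction]\label{d:red}
A reduction poses binary problems $j=1,\dots,J$, in order, to a classifier $c:X\times\{1,\dots,J\}\to\{\pm1\}$. Write $s_j=c(x,j)$. From a logged example and the earlier predictions $s_1,\dots,s_{j-1}$, it computes importance weights $\omega_j^+,\omega_j^-\ge0$ for the examples $((x,j),+1)$ and $((x,j),-1)$. The policy $\pi_c$ draws its action from a distribution determined by $x$ and $s_1,\dots,s_J$.
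\end{defn}

The Offset Tree has this form. Costing \cite{ZLA} removes the weights by rejection sampling. It produces the distribution $Q_D$ in which binary examples appear in proportion to their expected weight. The binary regret $\reg_e(c,Q_D)$ is the error rate of $c$ on $Q_D$ minus the least error rate of any classifier on $Q_D$.

At a context $x$, problem $j$ has \emph{margin} $M_j=\E[\omega_j^+-\omega_j^-\mid x]$, \emph{weight} $W_j=\E[\omega_j^++\omega_j^-\mid x]$, and \emph{weighted regret} $(-s_jM_j)_+$. Put $R=\E_x\sum_j(-s_jM_j)_+$ and $W=\E_x\sum_jW_j$. The definition of $Q_D$ gives
\begin{equation}\label{e:costing}
R=W\cdot\reg_e(c,Q_D).
\end{equation}
We set $\reg_e=0$ if $W=0$. This is the normalization used in the Offset Tree regret theorem.

Let $U$ be the span of the differences $\phi_a-\phi_{a'}$. Define a norm on $U$ by
\[
\|v\|=\min\Big\{\tfrac12\sum_a|\alpha_a|\ :\ \sum_a\alpha_a=0,\ \ \sum_a\alpha_a\phi_a=v\Big\},
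\]
and fix a minimizer $\alpha(v)$ for each $v$. Every difference $\phi_a-\phi_{a'}$ has norm at most $1$, and every $v\in U$ is $\|v\|$ times a convex combination of differences. Hence any seminorm $N$ satisfies
\begin{equation}\label{e:norm}
N(v)\le\|v\|\cdot\max_{a,a'}N(\phi_a-\phi_{a'}).
\end{equation}

\begin{defn}[Certificate, atlas]
A \emph{certificate} $(z;v_1,\dots,v_n)$ is an action $z$ together with vectors $v_i\in U$ such that, for every action $a$,
\[
\phi_z-\phi_a=\sum_i c_iv_i\quad\text{for some }c_1,\dots,c_n\in[0,1].
\]
Its \emph{cost} is $\sum_i\|v_i\|$, and its \emph{cone} is $\{\theta:\ip{\theta}{v_i}\ge0\text{ for all }i\}$. An \emph{atlas} is a finite set of certificates whose cones cover $\R^d$. The cost of an atlas is the largest cost of its members, and $\kappa(\phi)$ is the infimum of the costs of all atlases.
\end{defn}

The action of a certificate is optimal for every $\theta$ in its cone. For example, an ordering $a_1,\dots,a_k$ of the actions gives the certificate
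\[
(a_1;\ \phi_{a_1}-\phi_{a_2},\ \dots,\ \phi_{a_{k-1}}-\phi_{a_k}).
\]
These $k!$ certificates form the \emph{path atlas}, which shows that $\kappa(\phi)\le k-1$.

\section{The Case of One Certificate}\label{s:round}
We first describe how to check a single certificate, and what can be concluded when the check fails.

\subsection{The Algorithm}
The following step extends the Binary Offset reduction of \cite{BL} from a pair of actions to any vector $v\in U$.

\begin{alg}[Comparison along $v$ at scale $\lambda$]\label{a:comp}
Given a logged example $(x,a,r_a,p(a))$, compute the signed importance
\[
\frac{\lambda\,\alpha_a(v)\,(r_a-1/2)}{p(a)}.
\]
Emit a binary example whose label is the sign of this number and whose weight is its absolute value.
\end{alg}

The weight of this problem is at most $\lambda\|v\|$. Since the $\alpha_a(v)$ sum to zero, its margin is $\lambda M(v)$, where $M(v)=\sum_a\alpha_a(v)\mu_a(x)$.

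To check a certificate $(z;v_1,\dots,v_n)$, we pose a comparison along each $v_i$ and receive predictions $s_1,\dots,s_n$. The \emph{drift} of the check is
\[
u=-\sum_{i:\,s_i=-1}v_i .
\]
Whatever the predictions are, $\ip{\theta}{u}\le0$ for every $\theta$ in the cone of the certificate.

\subsection{Regret Analysis}
A failed check still bounds the regret of $z$, up to a term that is linear in the drift.

\begin{lem}[One Certificate]\label{l:round}
Fix $x$, and suppose $|\mu_a(x)-b-\ip{\theta}{\phi_a}|\le\zeta_x$ for all $a$. For any certificate of cost at most $C$ and any predictions,
\[
\max_a\mu_a(x)-\mu_z(x)\ \le\ \sum_i\big(-s_iM(v_i)\big)_++\ip{\theta}{u}+(2C+2)\zeta_x .
\]
\end{lem}

\begin{proof}
The definition of a certificate gives $\ip{\theta}{\phi_a-\phi_z}\le\sum_i(-\ip{\theta}{v_i})_+$ for every $a$. Applying $(-t)_+=t_+-t$ to the terms with $s_i=-1$ yields
\begin{equation}\label{e:flip}
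\sum_i\big(-\ip{\theta}{v_i}\big)_+=\sum_i\big(-s_i\ip{\theta}{v_i}\big)_++\ip{\theta}{u}.
\end{equation}
Finally, $|M(v_i)-\ip{\theta}{v_i}|\le2\|v_i\|\zeta_x$ and $\mu_a-\mu_z\le\ip{\theta}{\phi_a-\phi_z}+2\zeta_x$.
\end{proof}

\section{The Offset Atlas Reduction}\label{s:atlas}
The reduction checks $T$ certificates, each at scale $1/T$, so its total weight is that of a single check. It chooses the certificates so that their drifts cancel exactly once a small fraction of them is discarded.

\subsection{The Offset Atlas Algorithm}
Fix an atlas, and let $\mathcal U$ be the finite set of drifts it can produce. Choose $\Gamma\ge1$ such that every element of $\mathcal U$ has Euclidean norm at most $\Gamma$, and every solvable system $\{\ip{\theta}{u}=1:u\in\mathcal U'\}$ with $\mathcal U'\subseteq\mathcal U$ has a solution of Euclidean norm at most $\Gamma$. Given $\epsilon\in(0,1]$, let $\beta=\epsilon/10^4$ and let $T$ be the least positive integer with
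\begin{equation}\label{e:T}
T\ \ge\ \frac4\epsilon\Big(1+\frac{d\ln(2\Gamma^2T)}{\beta}\Big).
\end{equation}
Thus $T=O(d\epsilon^{-2}\log(2d\Gamma/\epsilon))$. For drifts $u_1,\dots,u_t$, define the cumulative hinge loss
\[
H_t(\theta)=\sum_{l\le t}\big(1-\ip{\theta}{u_l}\big)_+ .
\]

\begin{alg}[Offset Atlas, at context $x$]\label{a:atlas}
For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\theta_t$ be the mean of the density proportional to $\exp(-\beta H_{t-1})$ on the Euclidean ball of radius $2\Gamma$ about the origin.
\item Take the first certificate $(z_t;v_{t,1},\dots,v_{t,n})$ in the atlas whose cone contains $\theta_t$.
\item Let problem $(t,i)$ be the comparison along $v_{t,i}$ at scale $1/T$. Compute the drift $u_t$ from the predictions for these problems at $x$.
\end{enumerate}
To act, find $w\in[0,1]^T$ maximizing $\sum_tw_t$ subject to $\sum_tw_tu_t=0$, and play $z_t$ with probability proportional to $w_t$.
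\end{alg}

Certificates are padded with zero vectors to a common length $n$. Training proceeds one round at a time. The classifiers from earlier rounds determine the certificate for each logged context, Algorithm~\ref{a:comp} forms the examples, and the binary learner is run on the output of Costing. The choice of certificates uses only predictions, so it can be repeated at test time.

\subsection{The Offset Atlas Regret Theorem}

\begin{thm}[Offset Atlas Regret]\label{t:main}
Run the Offset Atlas with an atlas of cost $C$. For all partial label problems $D$ and all classifiers $c$,
\[
\reg_\eta(\pi_c,D)\le(1+\epsilon)\,C\,\reg_e(c,Q_D)+(2C+2)\,\zeta(D).
\]
In particular, every number greater than $\kappa(\phi)$ is an achievable regret ratio for linear problems.
\end{thm}

The proof rests on the following lemma. Making the average drift small would leave an additive error in the theorem, so we need exact cancellation.

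\begin{lem}[Cancellation]\label{l:cancel}
For every sequence of predictions, the vector $w$ in Algorithm~\ref{a:atlas} satisfies $\sum_tw_t\ge T/(1+\epsilon)$.
\end{lem}

\begin{proof}
By linear programming duality,
\[
\sum_tw_t=\min_\theta\max_{w'\in[0,1]^T}\sum_tw'_t\big(1-\ip{\theta}{u_t}\big)=\min_\theta H_T(\theta).
\]
Call this value $H^*$. Let $Z_t$ be the integral of $\exp(-\beta H_t)$ over the ball of radius $2\Gamma$. We bound $Z_T/Z_0$ from both sides.

Choose a minimizer of $H_T$ for which the set $I=\{t:\ip{\theta}{u_t}=1\}$ is maximal, and let $A$ be the affine space defined by the equations in $I$. Suppose some $\ip{\cdot}{u_t}$ is nonconstant along a line in $A$ through the minimizer. On that line $H_T$ is affine, hence constant, from the minimizer until a further equation becomes tight. This happens in at least one direction, contradicting maximality. So $H_T$ is constant on $A$, and it has a minimizer of norm at most $\Gamma$. Since $H_T$ is $\Gamma T$-Lipschitz, it is at most $H^*+1$ within distance $1/(\Gamma T)$ of that point. Therefore
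\begin{equation}\label{e:Zlow}
Z_T/Z_0\ \ge\ (2\Gamma^2T)^{-d}\,e^{-\beta(H^*+1)}.
\end{equation}

Next we show that
\begin{equation}\label{e:Zup}
Z_t/Z_{t-1}\le1-\beta+2500\beta^2 .
\end{equation}
Draw $\theta$ from the density of round $t$, and put $S=\ip{\theta}{u_t}$ and $Y=(1-S)_+$, so that $Z_t/Z_{t-1}=\E e^{-\beta Y}$. We have $\E S=\ip{\theta_t}{u_t}\le0$. Shifting $S$ upward only increases $\E e^{-\beta Y}$, so we may assume $\E S=0$. Let $\sigma^2$ be the variance of $S$.

If $\sigma\le70$, then $\E Y\ge1$ and $\E Y^2\le1+\sigma^2\le5000$, and \eqref{e:Zup} follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

If $\sigma>70$, we use that $S$ is log-concave, being a marginal of a log-concave distribution. A log-concave real variable is at most its mean with probability at least $1/e$, and its density is at most $1/\sigma$ \cite[Lemmas 5.4 and 5.5]{LV}. Hence $\Pr[S\le-7]\ge1/e-1/10>1/4$, and
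\[
\E e^{-\beta Y}\le1-\tfrac14\big(1-e^{-8\beta}\big)\le1-\beta .
\]
This proves \eqref{e:Zup}.

Multiplying \eqref{e:Zup} over $t$ and comparing with \eqref{e:Zlow} gives
\[
H^*\ \ge\ T(1-2500\beta)-1-\frac{d\ln(2\Gamma^2T)}{\beta}\ \ge\ T\Big(1-\frac\epsilon2\Big)\ \ge\ \frac{T}{1+\epsilon},
\]
where the second inequality uses \eqref{e:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $x$, and let $b,\theta$ attain the minimum in the definition of $\zeta$, with value $\zeta_x$. Let $R_t=\sum_i(-s_{t,i}M(v_{t,i}))_+$. Average Lemma~\ref{l:round} over the rounds with weights $w_t$. The drift terms sum to zero, so the regret of the policy at $x$ is at most
\[
\frac{\sum_tw_tR_t}{\sum_tw_t}+(2C+2)\zeta_x\ \le\ \frac{1+\epsilon}{T}\sum_tR_t+(2C+2)\zeta_x
\]
by Lemma~\ref{l:cancel}. The total weighted regret at $x$ is $\frac1T\sum_tR_t$. Taking expectations,
\begin{equation}\label{e:main}
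\reg_\eta(\pi_c,D)\le(1+\epsilon)R+(2C+2)\zeta(D).
\end{equation}
Each round has weight at most $C/T$, so $W\le C$, and \eqref{e:costing} gives the theorem.
\end{proof}

A small weighted Offset Tree removes the randomness from the policy.

\begin{cor}\label{c:det}
For linear problems there is a reduction with a deterministic policy and regret ratio $(1+\epsilon)\big(C+\lceil\log_2(d+1)\rceil\big)$.
\end{cor}

\begin{proof}
By Carath\'eodory's theorem, the distribution played at $x$ can be replaced by one on at most $d+1$ actions with the same mean feature vector, and so with the same expected reward. Place these actions at the leaves of a balanced binary tree. At a node whose inputs $a,a'$ hold total probability $\lambda$, compare along $\phi_a-\phi_{a'}$ at scale $\lambda$, and give all of that probability to the predicted winner. The expected reward falls by at most the weighted regret of this comparison. So \eqref{e:main} holds for the final winner, with $R$ including the new problems. Each level of the tree adds at most $1$ to $W$.
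\end{proof}

\section{A Lower Bound}\label{s:lower}
Theorem~\ref{t:main} is optimal for every choice of features. The proof extracts an atlas from an arbitrary reduction, which may be adaptive and may use the observed reward nonlinearly.

\begin{thm}\label{t:lower}
Fix the features $\phi$ and the action probabilities $p$. If a reduction satisfies $\reg_\eta(\pi_c,D)\le C\reg_e(c,Q_D)$ for all linear $D$ and all $c$, then $C\ge\kappa(\phi)$.
\end{thm}

\begin{proof}
Use a single context. For $\theta\in\R^d$ and small $t\ge0$, let $D_{\theta,t}$ have independent $\{0,1\}$ rewards with means
\[
\mu_a=\tfrac12+t+t^2\ip{\theta}{\phi_a}.
\]
These problems are linear.

Fix a sequence of predictions $s$. Let $g_j(a,r)$ be the value of $\omega_j^+-\omega_j^-$ when action $a$ is logged with reward $r$, and put $\alpha_{ja}=p(a)(g_j(a,1)-g_j(a,0))$. The margin of problem $j$ is
\[
M_j=m_j+t\,m_j'+t^2\ip{\theta}{h_j},\qquad m'_j=\sum_a\alpha_{ja},\qquad h_j=\sum_a\alpha_{ja}\phi_a ,
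\]
where $m_j$ is the margin at $t=0$. The quantities $m_j,m'_j,h_j$ depend only on $s_1,\dots,s_{j-1}$. Call $j$ \emph{live} if $m_j=m'_j=0$. At $t=0$, a live problem has weight at least
\[
\tfrac12\sum_ap(a)\big(|g_j(a,1)|+|g_j(a,0)|\big)\ \ge\ \tfrac12\sum_a|\alpha_{ja}|\ \ge\ \|h_j\|.
\]
So the total weight $W_0$ at $t=0$ is at least $\sum_{j\text{ live}}\|h_j\|$.

Call $s$ \emph{admissible} if, whenever $j$ is not live, $s_j$ is the sign of the first nonzero entry of $(m_j,m'_j)$. Fix an admissible $s$, and let $\bar\phi$ be the mean feature vector of the resulting policy. For each $\theta$ and all sufficiently small $t>0$, only live problems incur regret, so
\[
R=t^2\sum_{j\text{ live}}\big(-s_j\ip{\theta}{h_j}\big)_+,
\qquad
\reg_\eta=t^2\max_a\ip{\theta}{\phi_a-\bar\phi}.
\]
We have $W_0>0$. Otherwise $W=0$ on every $D_{\theta,t}$, and the guarantee would make $\bar\phi$ optimal for every $\theta$, although the features are not all equal.

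Put $v_j=(C/W_0)s_jh_j$ for live $j$, so that $\sum_j\|v_j\|\le C$. The guarantee says $W\reg_\eta\le CR$. Dividing by $t^2$ and letting $t\to0$ gives
\begin{equation}\label{e:supp}
\ip{-\theta}{\bar\phi-\phi_a}\le\sum_j\big(\ip{-\theta}{v_j}\big)_+\qquad\text{for all }\theta\text{ and }a.
\end{equation}
The right side is the support function of $\{\sum_jc_jv_j:c_j\in[0,1]\}$ at $-\theta$. Hence this set contains every $\bar\phi-\phi_a$.

Associate with $s$ the cone $\{\theta:\ip{\theta}{v_j}\ge0\text{ for all live }j\}$. These cones cover $\R^d$: given $\theta$, build an admissible $s$ one prediction at a time, with $s_j\ip{\theta}{h_j}\ge0$ at each live $j$. There are finitely many cones and they are closed, so those with nonempty interior already cover $\R^d$. Each of these contains a $\theta$ with a unique maximizing feature vector $\phi_z$, and \eqref{e:supp} then forces $\bar\phi=\phi_z$. The corresponding certificates $(z;(v_j))$ form an atlas of cost at most $C$.
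\end{proof}

\section{Analysis of the Optimal Ratio}\label{s:dim}
Theorems~\ref{t:main} and~\ref{t:lower} identify $\kappa(\phi)$ as the infimum of the achievable regret ratios. We now determine how large it can be.

\begin{thm}[Dependence on Dimension]\label{t:dim}
For all features in $\R^d$,
\[
\kappa(\phi)\le\min\{k-1,\ 70\,d\log_2(2d)\}.
\]
Conversely, for all $k\ge2$ and $d\ge1$ there are features with $\kappa(\phi)=\Omega(\min\{k,\ d\log 2d\})$.

If the features have integer entries of magnitude at most $B$, the Offset Atlas attains the ratio $(1+\epsilon)\,70\,d\log_2(2d)$ with a number of binary problems polynomial in $d$, $\log(2B)$ and $1/\epsilon$.
\end{thm}

\subsection{An Atlas of Cost $O(d\log d)$}
We may assume $U=\R^d$, by keeping only $\dim U$ coordinates that determine the vectors of $U$. Choose $d$ feature differences with the largest absolute determinant, and use them as the coordinate basis. By Cramer's rule every feature difference then has $\ell_\infty$ norm at most $1$. Also $\|v\|\le\|v\|_1$ for all $v$.

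Fix $\theta$, and call $\gamma(v)=\ip{\theta}{v}$ the \emph{gap} of $v$. Let $z$ be an optimal action, and list the vectors $\phi_z-\phi_a$ as $b_1,\dots,b_k$ with $0\le\gamma(b_1)\le\dots\le\gamma(b_k)$. We build a certificate whose cone contains $\theta$, taking care that only finitely many certificates can arise as $\theta$ varies. The first step allows coefficients of either sign.

\begin{lem}\label{l:cover}
There is a positive integer $L$, depending only on $\phi$, for which the following holds. There are $n\le5d\log_2(2d)$ vectors $g_i$ with $\|g_i\|\le1$, determined by the list $b_1,\dots,b_k$, such that each $b_j$ can be written as $\sum_ic_ig_i$ with $|c_i|\le1$, using only vectors with $|\gamma(g_i)|\le L\gamma(b_j)$.
\end{lem}

\begin{proof}
Scan the list in order. Keep $b_j$ if its $\ell_\infty$ distance exceeds $1/d$ from every combination of the previously kept vectors with coefficients in $[-1,1]$. Suppose $m$ vectors are kept. Any two of their $2^m$ subset sums are more than $1/d$ apart, as one sees from the last vector on which the two subsets differ. The sums lie in $[-m,m]^d$, so comparing volumes gives $2^m\le(2md+1)^d$. The convex function $2^{t/d}-1-2td$ vanishes at $t=0$ and is positive at $t=4d\log_2(2d)$. Hence $m<4d\log_2(2d)$.

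Also apply Gram--Schmidt to the whole list, skipping dependent vectors. Scale the resulting orthogonal vectors $q_1,\dots,q_d$ so that $\|q_i\|_1=1$, which implies $\|q_i\|_2^2\ge1/d$. The $g_i$ are the kept vectors together with the $q_i$.

Each $b_j$ is a combination, with coefficients in $[-1,1]$, of the kept vectors among $b_1,\dots,b_j$, plus a remainder $y$ with $\|y\|_\infty\le1/d$. The coefficient of $y$ on $q_i$ has magnitude $|\ip{y}{q_i}|/\|q_i\|_2^2\le1$. Since $y$ lies in the span of $b_1,\dots,b_j$, it uses only the $q_i$ produced by step $j$. Each of those is a linear combination of the vectors among $b_1,\dots,b_j$ that were not skipped. Let $L\ge1$ bound the $\ell_1$ norm of the coefficients of all these combinations, over the finitely many possible lists. Then every vector used has gap at most $L\gamma(b_j)$ in magnitude.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:dim}]
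Change signs so that $\gamma_i=\gamma(g_i)\ge0$ for all $i$. Divide the indices with $\gamma_i>0$ into classes, as follows. Take a remaining index of largest gap as a \emph{leader}, let its class consist of all remaining indices with more than half its gap, and repeat. Let the leaders be $h_1,h_2,\dots$, and let their classes have sizes $n_1,n_2,\dots$. The \emph{parent} of a non-leader is the leader of its class, and the parent of $h_{l+1}$ is $h_l$.

Put $\tau=1/(6nL)$. For an index $i$ with parent $i'$, round $\gamma_i/\gamma_{i'}$ down and up to multiples $t_i^-$ and $t_i^+$ of $\tau$. Both are at most $1$, and both are at most $1/2$ if $i$ is a leader. The vectors
\[
v_i^+=g_i-t_i^-g_{i'},\qquad v_i^-=t_i^+g_{i'}-g_i
\]
have norm at most $2$ and gap in $[0,\tau\gamma_{i'}]$. Define multiplicities $F_i=1$ for non-leaders and $F_{h_l}=n_l+\frac12F_{h_{l+1}}$ for leaders, omitting the second term for the last leader. Then $\sum_lF_{h_l}\le2n$ and $\sum_iF_i\le3n$. The certificate consists of $z$ and the vectors
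\[
F_iv_i^+,\ F_iv_i^-\ \ (i\text{ has a parent}),\qquad F_hg_h\ \ (h\text{ is a leader}),\qquad g_i,\ -g_i\ \ (\gamma_i=0).
\]
There are at most $3n$ vectors, all with nonnegative gap. Their total norm is at most $4n+5\sum_lF_{h_l}\le14n\le70\,d\log_2(2d)$.

To verify that this is a certificate, take $b_j=\sum_ic_ig_i$ from Lemma~\ref{l:cover}. Terms with $\gamma_i=0$ are already of the required form. If there are other terms, let $h$ be the leader of the first class in which one occurs, so that $\gamma_h\le2L\gamma(b_j)$. Eliminate the proper descendants of $h$, children before parents. If $g_i$ currently has coefficient $\tilde c_i$, substitute
\[
\tilde c_ig_i=
\begin{cases}
|\tilde c_i|\,v_i^++\tilde c_i\,t_i^-g_{i'}&\text{if }\tilde c_i\ge0,\\
|\tilde c_i|\,v_i^-+\tilde c_i\,t_i^+g_{i'}&\text{if }\tilde c_i<0.
\end{cases}
\]
The bounds on $t_i^\pm$ give $|\tilde c_i|\le F_i$ by induction, including at $i=h$. It remains to check the sign of the final coefficient $\tilde c_h$. Taking gaps,
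\[
\tilde c_h\gamma_h\ \ge\ \gamma(b_j)-\tau\gamma_h\sum_iF_i\ \ge\ \gamma(b_j)-6nL\tau\,\gamma(b_j)=0 .
\]
So $b_j$ is a combination of the listed vectors with coefficients in $[0,1]$.

The list, the signs, the parents and the rounded ratios each have finitely many possible values. The certificates obtained as $\theta$ varies therefore form an atlas.

For integer features, matrix inversion and Gram--Schmidt produce rationals whose bit length is polynomial in $d$ and $\log(2B)$ \cite{Schrijver}. Each $g_i$ is computed in this way from $O(d)$ feature differences. So the $g_i$, the least valid $L$, the certificate vectors and the drifts all have polynomial bit length. A solvable linear system is equivalent to a subsystem of at most $d$ equations, so by Cramer's rule $\log\Gamma$ can be taken polynomial. The number of binary problems is at most $3nT$, which is then polynomial by \eqref{e:T}.
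\end{proof}

\subsection{The Logarithm Is Necessary}
Lower bounds on $\kappa$ come from rewards with widely separated scales. Given linear functionals $\ell_1,\dots,\ell_m$, call $v$ \emph{lex-nonnegative} if the values $\ell_1(v),\dots,\ell_m(v)$ are all zero or the first nonzero one is positive.

\begin{lem}\label{l:lex}
Every atlas contains a certificate whose vectors $v_i$ are all lex-nonnegative. If $\ell_1,\dots,\ell_j$ vanish on a nonnegative combination $\sum_ic_iv_i$ of these vectors, then they vanish on every $v_i$ with $c_i>0$.
\end{lem}

\begin{proof}
The atlas is finite, so one of its cones contains $\sum_jt^j\ell_j$ for a sequence of positive $t$ tending to $0$. This gives the first claim. The second follows by induction on $j$, since nonnegative numbers summing to zero are all zero.
\end{proof}

Let $V_j\subseteq\R^m$ be the span of the first $j$ unit vectors. With $\ell_1,\dots,\ell_m$ the coordinates in reverse order, the lemma says that a point of $V_j$ must be built from certificate vectors in $V_j$. We now construct points for which this restriction is expensive.

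\begin{lem}\label{l:system}
Let $l\ge0$ and $m=48^l$. There is a norm $N$ on $\R^m$ and a list of $(1+l/3)m$ triples $(\xi,f,j)$, each with $\xi\in V_j$ and a linear functional $f$ satisfying $f(\xi)=1$, such that the average of $N(\xi)$ is at most $14$ and
\begin{equation}\label{e:system}
\sum_{(\xi,f,j):\ v\in V_j}|f(v)|\le N(v)\qquad\text{for all }v\in\R^m.
\end{equation}
\end{lem}

\begin{proof}
We use induction on $l$ and carry along a basis $y_1,\dots,y_m$. Write $|v|$ for the $\ell_1$ norm of the coordinates of $v$ in this basis. Besides \eqref{e:system}, we maintain that
\begin{enumerate}
\item[(a)] the average of $N(y)$ over the basis is at most $4$;
\item[(b)] the average of $N(\xi)+12|\xi|$ over the triples is at most $14$.
\end{enumerate}
For $m=1$, take the absolute value as $N$, the basis $y_1=1$, and the triple $(1,\mathrm{id},1)$.

\emph{The new norm.} Split $\R^{48m}$ into $48$ consecutive blocks of length $m$, arranged in three groups of $16$, and write $v=(v^1,v^2,v^3)$. Let $H$ be the Sylvester--Hadamard matrix of order $16$. It is symmetric, has entries $\pm1$, and satisfies $H^2=16I$. It acts on a group by forming linear combinations of its blocks. Define
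\[
Pv=\tfrac14\big(v^1+Hv^2+16v^3\big),\qquad N'(v)=\max_{\text{blocks }v_b\text{ of }v}N(v_b)+|Pv|,
\]
where $|Pv|$ is the sum of $|\cdot|$ over the $16$ blocks of $Pv$.

For $\xi\in\R^m$ and $1\le i\le16$, let $\xi^{(i)}$ be the group with $\xi$ in block $i$ and zeros elsewhere. Define four embeddings:
\[
\begin{array}{lll}
A_i\xi=(\xi^{(i)},0,0),& PA_i\xi=\xi^{(i)}/4,\quad& N'(A_i\xi)=N(\xi)+|\xi|/4,\\[2pt]
B_i\xi=(-H\xi^{(i)},\xi^{(i)},0),\quad& PB_i\xi=0,& N'(B_i\xi)=N(\xi),\\[2pt]
C_i\xi=(0,-H\xi^{(i)},\xi^{(i)}),& PC_i\xi=0,& N'(C_i\xi)=N(\xi),\\[2pt]
G_i\xi=(0,0,\xi^{(i)}/4),& PG_i\xi=\xi^{(i)},& N'(G_i\xi)=N(\xi)/4+|\xi|.
\end{array}
\]
From $H^2=16I$ we get
\begin{equation}\label{e:had}
A_i\xi=\tfrac14G_i\xi-\tfrac1{16}\sum_{i'}H_{ii'}B_{i'}\xi-\tfrac1{16}C_i\xi .
\end{equation}

\emph{The new basis.} Take the $48m$ vectors $G_iy$, $\frac32B_iy$ and $C_iy$, with $y$ ranging over the old basis. The images of the $A_i$, $B_i$ and $C_i$ span $\R^{48m}$, so by \eqref{e:had} these vectors form a basis. Their average norm is at most $(2+6+4)/3=4$, which gives (a). The new coordinate norm satisfies
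\[
|G_i\xi|'=|C_i\xi|'=|\xi|,\qquad|B_i\xi|'=\tfrac23|\xi|,\qquad|A_i\xi|'=\big(\tfrac14+\tfrac23+\tfrac1{16}\big)|\xi|=\tfrac{47}{48}|\xi| .
\]

\emph{The new triples.} Copy each old triple $(\xi,f,j)$ into each block $b=1,\dots,48$. If $b$ is block $i$ of the first, second or third group, the vector of the copy is $A_i\xi$, $B_i\xi$ or $C_i\xi$, respectively. Its functional is $f$ applied to block $b$, and its index is $(b-1)m+j$. The quantity in (b) does not increase under copying. For $A_i$ this is because $\frac14+12\cdot\frac{47}{48}=12$.

Add $16m$ further triples, one for each $i$ and each old basis vector $y$. The vector is $G_iy$, the functional is the $y$-coordinate of block $i$ of $Pv$, and the index is $48m$. For these the quantity in (b) is $N(y)/4+13$, whose average is at most $14$ by (a). So (b) holds. The number of triples is $48(1+l/3)m+16m=(1+(l+1)/3)\cdot48m$.

To check \eqref{e:system}, let $v_b$ be the last nonzero block of $v\ne0$. Copies in earlier blocks are excluded from the sum, and the functionals of copies in later blocks vanish on $v$. Copies in block $b$ contribute at most $N(v_b)$ by induction. The added triples contribute $|Pv|$. The total is at most $N'(v)$.
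\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:dim}]
Take the largest $m=48^l\le d$, and keep the
\[
n=\min\{k-1,\ (1+l/3)m\}=\Omega(\min\{k,\ d\log 2d\})
\]
triples with the smallest values of $N(\xi)$. Negate $\xi$ and $f$ where necessary so that the last nonzero coordinate of each $\xi$ is positive. Give $n$ actions the features $-\xi/N(\xi)\in\R^m\subseteq\R^d$, and give the remaining actions the feature $0$. By \eqref{e:norm}, $N(v)\le2\|v\|$ on $U$.

Take any atlas, and apply Lemma~\ref{l:lex} to the $m$ coordinates in reverse order. In the resulting certificate $(z;(v_i))$ we have $\phi_z=0$, because $\phi_z-0$ must be lex-nonnegative. For each kept triple, $\xi/N(\xi)$ is therefore a combination with coefficients in $[0,1]$ of those $v_i$ that lie in $V_j$. Applying $f$ gives
\[
\frac1{N(\xi)}\le\sum_{i:\ v_i\in V_j}|f(v_i)|.
\]
Sum over the kept triples. By convexity of $1/t$ and by \eqref{e:system},
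\[
\frac n{14}\le\sum\frac1{N(\xi)}\le\sum_iN(v_i)\le2\sum_i\|v_i\|.
\]
Hence $\kappa(\phi)\ge n/28$.
\end{proof}

\subsection{Two Exact Values}

\begin{prop}\label{p:exact}
The standard features have $\kappa=k-1$. The $n\times n$ permutation matrices have $\kappa=(n-1)^2$.
\end{prop}

\begin{proof}
In both cases the features are $0/1$ vectors and are the vertices of a polytope $\{y\ge0:Ay=b\}$. Its dimension $m$ is $k-1$ or $(n-1)^2$, respectively.

For the lower bound, take a chain of faces $K_0\supset\dots\supset K_m$ from the polytope down to a vertex, each a facet of the one before. Then $K_j=K_{j-1}\cap\{y_{i_j}=0\}$ for some coordinate $i_j$. Apply Lemma~\ref{l:lex} with $\ell_j(y)=-y_{i_j}$. The action $z$ of the certificate must be the vertex $K_m$. For a vertex $\phi_a\in K_{j-1}\setminus K_j$, the functionals $\ell_1,\dots,\ell_{j-1}$ vanish on $\phi_z-\phi_a$, and $\ell_j$ equals $1$ there. So the certificate vectors whose first nonzero functional is $\ell_j$ satisfy $\sum\ell_j(v_i)\ge1$. By \eqref{e:norm} their total norm is at least $1$. These sets of vectors are disjoint for different $j$, so $\kappa\ge m$.

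For the standard features, the path atlas gives the matching upper bound. For permutation matrices, fix $\theta$ and take a primal and dual feasible basis of the assignment problem with objective $\theta$ \cite{Schrijver}. It is a spanning tree of $K_{n,n}$ containing an optimal matching $z$. Each of the $(n-1)^2$ other edges $e$ closes a cycle with the tree. Let $\chi_e$ be the vector alternating $\pm1$ around this cycle, with $+1$ on $e$. Dual feasibility says that $\ip{\theta}{\chi_e}\le0$, and every permutation $a$ satisfies $\phi_a-\phi_z=\sum_e(\phi_a)_e\,\chi_e$. So $(z;(-\chi_e))$ is a certificate whose cone contains $\theta$. Each $\chi_e$ is a difference of two permutation matrices, so it has norm at most $1$. There are finitely many trees, and the claim follows.
\end{proof}

\section{Learning the Offsets}\label{s:noise}
We now take the standard features, so that nothing is assumed about $D$. The worst-case ratio is then $k-1$, but it can be reduced whenever the noise is well below its maximum. The offset $1/2$ in Algorithm~\ref{a:comp} can be replaced by any number computed from earlier predictions, without changing the margin. We use the classifier itself to find good offsets.

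\begin{alg}[Offset Atlas with learned offsets, parameter $\delta$]\label{a:noise}\
\begin{enumerate}
\item For each action $a$, set $o_{a,1}=0$. For $t=1,\dots,k^2$, pose a problem that gives signed importance $\delta k^{-2}(r_a-o_{a,t})/p(a)$ to examples logging $a$, and zero to the others. Given its prediction $s_{a,t}$ at $x$, let $o_{a,t+1}$ be $o_{a,t}+s_{a,t}/k$ clipped to $[0,1]$. Let $o_a$ be the average of $o_{a,1},\dots,o_{a,k^2}$.
\item Run Algorithm~\ref{a:atlas} with the path atlas and $\epsilon=1/k$. In a comparison along $\phi_a-\phi_{a'}$, use the offset $o_a$ in place of $1/2$.
\end{enumerate}
\end{alg}

\begin{thm}[Dependence on Noise]\label{t:noise}
For every $\delta\in(0,1]$, all partial label problems $D$ and all classifiers $c$, Algorithm~\ref{a:noise} satisfies
\[
\reg_\eta(\pi_c,D)\le\big((2+\delta)\,\nu(D)+20/\delta\big)\reg_e(c,Q_D).
\]
Conversely, for each integer $n$ with $2\le n\le k$, no reduction has a ratio below $n-1$ on the problems with $\nu(D)\le n/2$.
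\end{thm}

\noindent\textbf{Note.} Taking $\delta=1$ gives the ratio $3\nu+20$, which does not involve $k$. Taking $\delta=k^{-1/2}$ gives at most $2\nu+21\sqrt k$, which keeps the leading constant of the Offset Tree even at maximal noise.

The lower bound in \cite{BL} uses a noiseless problem. It counts binary errors per logged example, so the rewarded examples make up a fixed share $1/k$ of the binary problem. Under the normalization \eqref{e:costing} a reduction can give them a larger share, and this is why noise is needed in Theorem~\ref{t:lower}.

\begin{proof}
Fix $x$. Put $\sigma_a=\E[\,|r_a-\mu_a|\mid x]$ and $\nu_x=\sum_a\sigma_a$. Let $R',W'$ be the total weighted regret and weight of step 1 at $x$, and let $R'',W''$ be those of step 2.

In step 1, let $y_{a,t}=\mu_a-o_{a,t}$. The margin of problem $(a,t)$ is $\delta k^{-2}y_{a,t}$. Clipping does not increase the distance to $\mu_a$, so
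\[
y_{a,t+1}^2\le y_{a,t}^2-\frac{2s_{a,t}y_{a,t}}{k}+\frac1{k^2}.
\]
Summing over $t$ gives $\sum_ts_{a,t}y_{a,t}\le k$. Since $|y|=sy+2(-sy)_+$ for $s=\pm1$,
\[
\Delta:=\frac1{k^2}\sum_{a,t}|y_{a,t}|\le1+\frac{2R'}{\delta}.
\]
The triangle inequality gives $W'\le\delta(\nu_x+\Delta)$ and $\sum_a|\mu_a-o_a|\le\Delta$.

In step 2, the weight of a comparison along $\phi_a-\phi_{a'}$ is at most $1/T$ times
\[
\sigma_a+\sigma_{a'}+2|\mu_a-o_a|+|\mu_a-\mu_{a'}|.
\]
Along a path, each action occurs at most once in each of the two roles. So round $t$ has weight at most $\frac1T\big(2\nu_x+2\Delta+\sum_i|\ip{\mu}{v_{t,i}}|\big)$. The sum $\sum_i\ip{\mu}{v_{t,i}}$ telescopes and is at most $1$. Using $|y|=y+2(-y)_+$ and then \eqref{e:flip} with $\theta=\mu$,
\[
\sum_i|\ip{\mu}{v_{t,i}}|\le1+2R_t+2\ip{\mu}{u_t},
\]
where $R_t$ is as in the proof of Theorem~\ref{t:main}. By Lemma~\ref{l:cancel},
\[
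\sum_t\ip{\mu}{u_t}=\sum_t(1-w_t)\ip{\mu}{u_t}\le\epsilon T(k-1)\le T.
\]
Hence $W''\le2\nu_x+2\Delta+3+2R''$.

Adding the two steps and taking the expectation over $x$ gives
\[
W\le A+BR,\qquad A=(2+\delta)\nu(D)+6,\qquad B=6/\delta.
\]
Write $\rho=\reg_e(c,Q_D)$. By \eqref{e:costing}, $R\le\rho(A+BR)\le\rho(A+B)\max\{1,R\}$, so $\min\{1,R\}\le(A+B)\rho$. The offsets do not change the margins in step 2, so \eqref{e:main} still holds, with $\zeta=0$. Policy regret is also at most $1$. Therefore
\[
\reg_\eta(\pi_c,D)\le(1+1/k)\min\{1,R\}\le(1+1/k)(A+B)\rho .
\]
Since $\nu(D)\le k/2$ and $k\ge2$, the last factor multiplying $\rho$ is at most $(2+\delta)\nu(D)+\frac32+9+9/\delta$. This proves the upper bound.

For the converse, consider problems in which every action $a>n$ always has reward $0$. All of them have $\nu\le n/2$. On these problems, a reduction for $k$ actions can be simulated by a reduction for $n$ actions with the same margins and weights. Indeed, given $x$ and the earlier predictions, the expected weights contributed by actions $a>n$ are known and can be added to every example, and the other weights can be rescaled for the change in action probabilities. Replacing any output $a>n$ by action $1$ does not increase regret. Theorem~\ref{t:lower} and Proposition~\ref{p:exact} now show that the ratio is at least $n-1$.
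\end{proof}

\section{Discussion}
The optimal regret ratio for reducing partial labels to binary classification equals the cost of certifying the best action. The constant $k-1$ of the Offset Tree is its value for a simplex. Over all sets of $k$ actions in $\R^d$, its largest value is $\Theta(\min\{k,\,d\log2d\})$. Without features, the worst-case ratio at noise level $\nu$ is $(2+o(1))\nu$ as $\nu$ grows.

Like the Offset Tree theorem, these are statements about how regret transfers, and they do not bound sample size. The number of examples that survive Costing depends on how well the logging policy covers the actions used in the comparisons. We have also bounded only the number of binary problems, and only for the $O(d\log d)$ atlas with integer features. It remains open whether a ratio close to $\kappa(\phi)$ can be attained efficiently for every feature set.

\end{document}
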